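# A random cut-off proof of the posterior pointwise convergence rate of a Gaussian signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babenko and Belitser (2009) showed that, for a family of Gaussian priors in the white noise model, the posterior of a linear functional converges at the minimax rate, uniformly over a Sobolev class. We give a short proof by viewing the Bayes estimator as a partial sum averaged over a random cut-off. The two conditions on the prior then say exactly that two moments of the cut-off are finite. One moment bounds the variances and the other bounds the bias, for every noise level. Two independent copies of the cut-off give the explicit constant in the frequentist risk bound. We also correct the constant in the Bayes risk bound.

*Keywords:* Bayes estimator; Linear functional; Minimax rate; Posterior convergence rate; Random cut-off.

## 1 Introduction

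Let the data $X=(X_1,X_2,\dots)$ be given by
$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N, \tag{1}$$
with an unknown signal $\theta\in\ell_2$ and independent standard normal $\xi_i$. The quantity of interest is $\Phi(\theta)=\sum_i b_i\theta_i$, where $|b_i|\le1$. When (1) lists the trigonometric coefficients of a function observed in white noise, the value of that function at a point is, up to a constant factor, a functional of this form.

Li and Zhao (2002) found a Gaussian prior whose Bayes estimator of $\Phi(\theta)$ has the minimax rate over a Sobolev class. Babenko and Belitser (2009) extended this to a one-parameter family of priors. They bounded the frequentist and Bayes risks (their Theorem 1) and deduced the posterior convergence rate (their Theorem 2). Their argument rests on an asymptotic formula, adapted from Belitser and Enikeeva (2008), for the series
$$\sum_{i=1}^\infty\frac{i^r}{(\gamma+i^p)^q},\qquad\gamma\to\infty. \tag{2}$$
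The formula is proved by locating and evaluating the maximum of the summand, separately for $r\ge0$ and $r<0$, and is then applied three times. Knapik, van der Vaart and van Zanten (2011, Section 5) obtained posterior rates for linear functionals in more general inverse problems, again through order estimates for series of this type.

The proof in this note needs no analysis of (2). The Bayes shrinkage weights are the tail probabilities of $n^{1/(2\beta)}U$, where $\beta$ is the smoothness and $U$ is a random variable whose law is free of $n$. It is therefore enough to average over $U$ the textbook bounds for a truncated series. The posterior rate follows in a few lines, as an inequality valid for each $n$, without passing through the asymptotic risk bounds.

The correspondence between decreasing weights and averages of nested projection estimators is well known in model averaging. So is the role of the smaller and the larger of two cut-offs in the risk of such an average. See Hansen (2007), Peng (2023, Section 3.1) and Peng, Li and Yang (2023). Our contribution is to combine this correspondence with the scaling of the prior, which turns the hypotheses into moment conditions.

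We prove both theorems of Babenko and Belitser for their full range of parameters, and we keep their numbering. One constant has to be changed, because the Bayes risk bound printed in their manuscript is false by a factor $2\beta-\delta$. We prove that bound with the best possible constant; see Remark 1.

## 2 Preliminaries

Fix $\beta>1/2$ and $Q>0$, and let
$$\Theta_\beta(Q)=\Big\{\theta:\sum_{i=1}^\infty i^{2\beta}\theta_i^2\le Q\Big\}.$$
For $x>0$, the least integer $k>x$ satisfies $k\ge\max\{1,x\}$. Hence
$$\sum_{i>x}i^{-2\beta}\le k^{-2\beta}+\int_k^\infty u^{-2\beta}\,du\le x^{1-2\beta}\Big(\min\{1,x^{-1}\}+\frac1{2\beta-1}\Big). \tag{3}$$
Put $L=\big(2\beta Q/(2\beta-1)\big)^{1/2}$. By (3) and the Cauchy–Schwarz inequality,
$$\sum_{i>x}|b_i\theta_i|\le L\,x^{1/2-\beta},\qquad x>0,\quad\theta\in\Theta_\beta(Q). \tag{4}$$
In particular, the series $\Phi(\theta)$ converges absolutely on $\Theta_\beta(Q)$.

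We write $P_\theta$ and $E_\theta$ for probability and expectation under (1). The risk of an estimator $\hat\Phi$, and its Bayes risk under a prior $\Pi$, are
$$R(\hat\Phi,\Phi(\theta))=E_\theta\big(\hat\Phi-\Phi(\theta)\big)^2,\qquad R_\Pi(\hat\Phi)=\int R(\hat\Phi,\Phi(\theta))\,\Pi(d\theta).$$
Finally, set
$$N=n^{1/(2\beta)},\qquad r_n=n^{-(2\beta-1)/(2\beta)}=N/n=N^{1-2\beta}.$$
If the $|b_i|$ are bounded away from zero, then $r_n$ is the order of the minimax risk over $\Theta_\beta(Q)$; see Donoho and Low (1992). This fact is not used in the proofs.

## 3 Main results

Let $\delta<2\beta-1$ and $p=2\beta-\delta>1$. Under the prior $\Pi$ of Babenko and Belitser, the coordinates $\theta_i$ are independent $\mathcal N(0,\tau_i^2)$ variables with
$$\tau_i^2=i^{-2\beta+\delta}n^{-\delta/(2\beta)}=n^{-1}(N/i)^p.$$
By normal conjugacy, given $X$ they are independent $\mathcal N(w_iX_i,w_i/n)$ variables, where
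$$w_i=\frac{\tau_i^2}{\tau_i^2+n^{-1}}=\frac1{1+(i/N)^p}.$$
Since $p>1$, both $(\tau_i^2)$ and $(w_i)$ are summable. Thus $\sum_iw_i|X_i|$ has finite mean under each $P_\theta$, and the series $\Phi(\theta)$ converges almost surely under the prior and the posterior. We obtain
$$\Phi(\theta)\mid X\sim\mathcal N(\tilde\Phi,s_n^2),\qquad\tilde\Phi=\sum_ib_iw_iX_i,\qquad s_n^2=\frac1n\sum_ib_i^2w_i. \tag{5}$$
The Bayes estimator $\tilde\Phi$ therefore has Bayes risk $R_\Pi(\tilde\Phi)=s_n^2$. By (1), its risk is
$$R(\tilde\Phi,\Phi(\theta))=\frac1n\sum_ib_i^2w_i^2+d(\theta)^2,\qquad d(\theta)=\sum_i(1-w_i)b_i\theta_i. \tag{6}$$

On an auxiliary probability space, with probability $\mathbb P$ and expectation $\mathbb E$, take a positive random variable $U$ with $\mathbb P(U\ge u)=1/(1+u^p)$ for $u>0$. Then
$$w_i=\mathbb P(i\le NU),\qquad 1-w_i=\mathbb P(i>NU). \tag{7}$$
In other words, $\tilde\Phi=\mathbb E\sum_{i\le NU}b_iX_i$ is a partial sum averaged over the random cut-off $NU$.

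The variables $U$ and $1/U$ have the same law, with a tail of order $u^{-p}$. So $\mathbb EU^a$ is finite exactly when $|a|<p$. In particular,
$$\mathbb EU<\infty\iff\delta<2\beta-1,\qquad\mathbb EU^{1/2-\beta}<\infty\iff\delta<\beta+\tfrac12. \tag{8}$$
The first of these moments bounds the posterior variance, since by (7)
$$s_n^2\le\frac1n\sum_i\mathbb P(i\le NU)=\frac{\mathbb E\lfloor NU\rfloor}{n}\le r_n\,\mathbb EU. \tag{9}$$

The first theorem gives the constants in the risk bounds, in terms of
$$B(p,q,r)=\int_0^\infty\frac{u^r}{(1+u^p)^q}\,du.$$
A reader interested only in the posterior rate may go directly to Theorem 2.

**Theorem 1.** *If $\beta>1/2$ and $\delta<\min\{2\beta-1,\beta+1/2\}$, then*
$$\limsup_{n\to\infty}\,r_n^{-1}\sup_{\theta\in\Theta_\beta(Q)}R(\tilde\Phi,\Phi(\theta))\le B(2\beta-\delta,2,0)+Q\,B(2\beta-\delta,2,2\beta-2\delta),$$
*and, for every $n$,*
$$r_n^{-1}R_\Pi(\tilde\Phi)\le B(2\beta-\delta,1,0)=\frac{\pi}{(2\beta-\delta)\sin\big(\pi/(2\beta-\delta)\big)}.$$

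*Proof.* The second claim is (9), because $\mathbb EU=\int_0^\infty(1+u^p)^{-1}du=\pi/(p\sin(\pi/p))$ by Euler's integral.

For the first claim, let $U'$ be an independent copy of $U$, and put $U_-=\min\{U,U'\}$ and $U_+=\max\{U,U'\}$. Then $w_i^2=\mathbb P(i\le NU_-)$ and $(1-w_i)^2=\mathbb P(i>NU_+)$. Apply the Cauchy–Schwarz inequality to $d(\theta)$ in (6), and then use (3). For all $\theta\in\Theta_\beta(Q)$ this gives
$$
\begin{aligned}
R(\tilde\Phi,\Phi(\theta))&\le\frac1n\sum_iw_i^2+Q\sum_i(1-w_i)^2i^{-2\beta}
=\mathbb E\Big[\frac{\lfloor NU_-\rfloor}{n}+Q\sum_{i>NU_+}i^{-2\beta}\Big]\\
&\le r_n\,\mathbb E\Big[U_-+\frac{Q\,U_+^{1-2\beta}}{2\beta-1}+Q\,U_+^{1-2\beta}\min\{1,(NU_+)^{-1}\}\Big].
\end{aligned}
$$
Both $U_-\le U$ and $U_+^{1-2\beta}\le(UU')^{1/2-\beta}$ are integrable by (8). By dominated convergence, the expectation of the third term in the last bracket tends to zero. The other two terms give the stated constant:
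$$\mathbb EU_-=\int_0^\infty\mathbb P(U\ge u)^2\,du=B(p,2,0),$$
$$\frac{\mathbb EU_+^{1-2\beta}}{2\beta-1}=\mathbb E\int_{U_+}^\infty u^{-2\beta}\,du=\int_0^\infty u^{-2\beta}\,\mathbb P(U<u)^2\,du=B(p,2,2\beta-2\delta).\qquad\square$$

**Remark 1.** In the accepted manuscript of Babenko and Belitser, the Bayes risk constant has $(2\beta-\delta)^2$ in the denominator. Their proof also arrives at $B(2\beta-\delta,1,0)$, but evaluates it by their formula (8), which contains an extra factor $1/p$. The smaller constant cannot hold. For $b_i\equiv1$, the first inequality in (9) is an equality, so
$$r_n^{-1}R_\Pi(\tilde\Phi)=\mathbb E\lfloor NU\rfloor/N\to\mathbb EU.$$
For example, with $\beta=1$ and $\delta=0$ the limit is $\pi/2$, while the printed bound is $\pi/4$.

We come to the posterior convergence rate. Here a single cut-off suffices.

**Theorem 2.** *Let $\beta>1/2$ and $\delta<\min\{2\beta-1,\beta+1/2\}$. Then $C=2\,\mathbb EU+L^2(\mathbb EU^{1/2-\beta})^2$ is finite, and for all $n$ and all $M>0$,*
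$$\sup_{\theta_0\in\Theta_\beta(Q)}E_{\theta_0}\Pi\big(r_n^{-1/2}|\Phi(\theta)-\Phi(\theta_0)|\ge M\,\big|\,X\big)\le\frac{C}{M^2}.$$
*Consequently, whenever $M_n\to\infty$,*
$$\Pi\big(r_n^{-1/2}|\Phi(\theta)-\Phi(\theta_0)|\ge M_n\,\big|\,X\big)\to0$$
*in $P_{\theta_0}$-probability, uniformly in $\theta_0\in\Theta_\beta(Q)$.*

*Proof.* The constant is finite by (8). By (7), Fubini's theorem and (4),
$$|d(\theta_0)|=\Big|\mathbb E\sum_{i>NU}b_i\theta_{0,i}\Big|\le L\,\mathbb E(NU)^{1/2-\beta}=L\,r_n^{1/2}\,\mathbb EU^{1/2-\beta}.$$
Since $w_i^2\le w_i$, the variance term in (6) is at most $s_n^2$. Hence (5), (6) and (9) give
$$E_{\theta_0}\int\big(\Phi(\theta)-\Phi(\theta_0)\big)^2\,\Pi(d\theta\mid X)=s_n^2+R(\tilde\Phi,\Phi(\theta_0))\le2s_n^2+d(\theta_0)^2\le C\,r_n.$$
Both claims follow from Markov's inequality. $\square$

**Remark 2.** The Sobolev condition enters this proof only through the tail bound (4). Theorem 2 therefore holds uniformly over all signals in $\ell_2$ that satisfy (4) with a given $L$. For a suitable $L$, these include all signals with $|\theta_i|\le i^{-\beta-1/2}$, some of which lie in no $\Theta_\beta(Q)$.

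**Remark 3.** Remark 6 of Babenko and Belitser suggests that the endpoint $\delta=\beta+1/2$ is also admissible. In fact both theorems fail there. Let $\beta+1/2\le\delta<2\beta-1$, so that $2p-2\beta\le-1$, and let $b_i\equiv1$. The Cauchy–Schwarz bound on $d(\theta)$ is attained, and $1-w_i\ge(i/N)^p/2$ for $i\le N$. Thus
$$\max_{\theta\in\Theta_\beta(Q)}d(\theta)^2=Q\sum_i(1-w_i)^2i^{-2\beta}\ge\frac{Q\,r_n}{4}\sum_{i\le N}\frac1i\ge\frac Q4\,r_n\log N,$$
and the maximal risk is not $O(r_n)$.

Now let $\theta_0$ be a maximizer, draw $X$ from $P_{\theta_0}$, and draw $\theta$ from the posterior. Then $\Phi(\theta)-\Phi(\theta_0)$ has mean $-d(\theta_0)$ and variance at most $2r_n\mathbb EU$. By Chebyshev's inequality, the expected posterior probability in Theorem 2 tends to one for $M_n=(\log n)^{1/4}$.

## References

[1] Babenko, A., Belitser, E., 2009. On posterior pointwise convergence rate of a Gaussian signal under a conjugate prior. *Statist. Probab. Lett.* 79 (5), 670. Accepted manuscript: hal-00508917.

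[2] Belitser, E., Enikeeva, F., 2008. Empirical Bayesian test for the smoothness. *Math. Meth. Statist.* 17, 1–18.

[3] Donoho, D. L., Low, M. G., 1992. Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20, 944–970.

[4] Hansen, B. E., 2007. Least squares model averaging. *Econometrica* 75, 1175–1189.

[5] Knapik, B. T., van der Vaart, A. W., van Zanten, J. H., 2011. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2626–2657.

[6] Li, X., Zhao, L. H., 2002. Bayesian nonparametric point estimation under a conjugate prior. *Statist. Probab. Lett.* 58, 23–30.

[7] Peng, J., 2023. Model averaging: A shrinkage perspective. arXiv:2309.14596.

[8] Peng, J., Li, Y., Yang, Y., 2023. On optimality of Mallows model averaging. arXiv:2309.13239.
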